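\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}_x}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\hs}{h^\star}

\title{\textbf{Diverse Tasks Always Exist:\\ The Sample Complexity of Transfer Learning with General Heads}}
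\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for transferring a shared representation to \emph{every} new task assume that the training tasks are diverse. This assumption is well understood for linear heads, but for a single ReLU unit it can call for exponentially many tasks. We show that it can be dropped if the training tasks are selected and the representation is fine-tuned. Let $\cF$ be a class of Lipschitz heads, $\cH$ a class of bounded $r$-dimensional representations, and $C(\cdot)$ their complexity. Every family of tasks with a common input distribution contains $t$ tasks such that, given $n$ samples from each, every task in the family can be learned from $m$ samples with excess risk $\tilde O\big(\sqrt{(C(\cH)+tC(\cF))/(nt)}+\sqrt{C(\cF)/m}+\sqrt{r/t}\big)$. No diversity parameter appears, realizability is not needed, and a greedy rule selects the tasks. For norm-bounded neural heads the number of tasks does not depend on $r$ either. We then determine, for every pair $(\cF,\cH)$, which numbers of tasks and labels make such transfer possible, up to factors polynomial in $\log t$ and the inverse accuracy. The answer is given by the Rademacher averages of task-by-input rectangles.
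\end{abstract}

\section{Introduction}
A representation trained on a few data-rich tasks is routinely reused on many tasks for which labels are scarce. The usual model of this practice writes each predictor as $f\circ h$. The representation $h\in\cH$ is shared and expensive to learn, while the head $f\in\cF$ belongs to one task and is cheap. \citet{TJJ} analyzed two-stage empirical risk minimization (ERM), which fits $h$ to $n$ samples from each of $t$ tasks, freezes it, and fits a head to $m$ samples from a new task. Their excess risk bound,
\begin{equation}\label{eq:tjj}
\tilde O\left(\frac1\nu\sqrt{\frac{C(\cH)+tC(\cF)}{nt}}+\sqrt{\frac{C(\cF)}m}+\epsilon\right),
\end{equation}
holds for every new task in a given family. It requires the training tasks to be $(\nu,\epsilon)$-\emph{diverse}: any representation whose best heads have average excess risk $\Delta$ on them must admit excess risk at most $\Delta/\nu+\epsilon$ on the worst new task.

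For linear heads on $r$ features this is a rank condition, and every family contains $r$ tasks that span it. Nonlinear heads have no such notion of span. \citet{XT} showed that for heads consisting of one ReLU unit, any fixed set of subexponentially many tasks fails to be diverse on some problem instance. This leaves a basic question open:
\begin{center}
\textbf{Does every family of tasks contain a few from which all the others can be learned,\\ and how many tasks and samples does this take?}
\end{center}
We answer the first part affirmatively. We give a fine-tuning procedure for which every family contains $t$ training tasks such that every task in the family has excess risk
\begin{equation}\label{eq:ours}
\tilde O\left(\sqrt{\frac{C(\cH)+tC(\cF)}{nt}}+\sqrt{\frac{C(\cF)}m}+\sqrt{\frac rt}\right).
\end{equation}
This is \eqref{eq:tjj} with $\nu=1$ and $\epsilon=\sqrt{r/t}$. When $C(\cH)$ dominates, preparing for all tasks at once therefore takes no more labels than the standard bound for learning one task from scratch.

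The reason is that a learner with $m$ target examples does not need to know $h$. It needs only the $m$ feature vectors of those examples, which amount to $mr$ numbers. A training task, once learned, can be evaluated at the same $m$ inputs. If transfer to that task had failed by $\epsilon$, its values there carry about $m\epsilon^2$ nats of new information about the feature vectors. So only about $r/\epsilon^2$ tasks can fail.

Our contributions are the following.
\begin{itemize}
\item We bound the cumulative transfer risk along an arbitrary sequence of tasks (Theorem~\ref{thm:forward}). Repeatedly training on the currently hardest task then gives \eqref{eq:ours} (Theorem~\ref{thm:exist}), and this rule can be run on data (Theorem~\ref{thm:select}). Two-stage ERM can fail under every selection of subexponentially many tasks (Proposition~\ref{prop:erm}).
\item We answer the second part of the question for every pair $(\cF,\cH)$. A single quantity bounds the minimax transfer risk from above and below, up to factors polynomial in $\log t$ and the inverse accuracy (Theorem~\ref{thm:char}).
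\item We show that for norm-bounded neural heads, including those of \citet{XT}, $O(1/\epsilon^2)$ tasks suffice in any feature dimension. For well-specified regression, every term of \eqref{eq:ours} improves to its square.
\end{itemize}
Our bounds hold in expectation and concern statistical cost only. Like \eqref{eq:tjj}, they assume that the tasks share an input distribution.

\subsection{Related Work}
Diversity conditions for linear heads appear in \citet{Du} and \citet{TJJlin}. The general condition of \citet{TJJ}, or a variant of it, is a hypothesis in later work on fast rates \citep{Watkins}, dependent data \citep{Zhang}, diffusion models \citep{Cheng} and econometrics \citep{Shimizu}. The last two papers note how difficult or restrictive it is for nonlinear heads. The general positive results we know of cover targets near the convex hull or span of the training heads, or enlarge the target head by composing it with training heads \citep{TJJ,XT}.

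When tasks are drawn at random, the general bounds of \citet{Baxter} and \citet{MPR} control the risk on a \emph{typical} new task, with a term of order $\sqrt{C(\cH)/t}$. \citet{Alquier} obtain a similar term for arbitrary task sequences. \citet{Aliak} characterize multitask learning with task-dependent input distributions and reduce improper metalearning to it. In these bounds the number of tasks grows with the complexity of $\cH$. Selecting training tasks has been studied for linear representations \citep{Chen}, and \citet{BBV} bound how many tasks in a stream must be learned from scratch for linear and some other structured classes. \citet{Chua} show that fine-tuning helps when the representation is only approximately shared.

Theorem~\ref{thm:exist} is a nonlinear analogue of the theorem of \citet{KW} on optimal linear designs, and its greedy rule follows \citet{Wynn}. Our prediction step is the random-playout forecaster of \citet{CS} and \citet{RSS}. Fine-tuning against the old tasks' outputs on the new task's inputs is the idea behind learning without forgetting \citep{LwF}. Rademacher averages of matrices are standard in matrix completion \citep{SS}. The proof of Theorem~\ref{thm:char} also uses the conversion of learners into random lists \citep{Hopkins}, minimum distance estimation \citep{Yatracos}, and the subsampling of rounds from label-efficient prediction \citep{CL}. The new ingredients are the potential \eqref{eq:U}--\eqref{eq:V}, which moves information from the training inputs to the target inputs, and a chaining argument over tasks.

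\section{Preliminaries}
\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The letter $\xi$ always denotes independent uniform signs, $C$ without an argument denotes an absolute constant, and $\tilde O$ hides logarithmic factors. Representations $h\in\cH$ map $\cX$ to a feature set $\cZ$, and heads $f\in\cF$ map $\cZ$ to $[-1,1]$. We put
\[
\cG_T=\{g=(f_1\circ h,\dots,f_T\circ h): f_1,\dots,f_T\in\cF,\ h\in\cH\}.
\]
All infima and selections that appear are assumed measurable.

\subsection{Transfer to a family of tasks}
A task $\tau$ is a distribution of pairs $(x,y)$, and $R_\tau(c)=\E_\tau\,\ell(c(x),y)$ is the risk of a predictor $c$. Let $\cT$ be a family of tasks, possibly infinite. Fix any reference representation $\hs\in\cH$ and let $R^\star_\tau=\inf_{f\in\cF}R_\tau(f\circ\hs)$. The realizable model of \citet{TJJ} is the case in which each task is generated by some $f\circ\hs$.

A procedure receives $n$ examples from each of $\tau_1,\dots,\tau_t\in\cT$, where repetitions are allowed, and $m$ examples from a target $\tau$. It returns a possibly randomized predictor $\hat c$. It knows $\cF$, $\cH$ and $\ell$, but not $\cT$, $\hs$, or the head of any task. We measure it by
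\begin{equation}\label{eq:risk}
\text{Worst-Case Transfer Risk}=\sup_{\tau\in\cT}\big\{\E R_\tau(\hat c)-R^\star_\tau\big\}.
\end{equation}

\subsection{Complexity measures}
Multitask ERM is governed by the Rademacher complexity
\[
\fR_{nt}=\E\sup_{g\in\cG_t}\frac1{nt}\sum_{k=1}^t\sum_{i=1}^n\xi_{ki}\,g_k(x_{ki}),
\]
where the $x_{ki}$ are independent draws from the input distribution. Our main quantity evaluates all tasks at the \emph{same} inputs.

\begin{definition}
The \textbf{rectangle complexity} of $(\cF,\cH)$ with $T$ rows and $M$ columns is
\[
\fS(T,M)=\sup_{x_1,\dots,x_M}\E\sup_{g\in\cG_T}\frac1{TM}\sum_{k=1}^T\sum_{i=1}^M\xi_{ki}\,g_k(x_i).
\]
\end{definition}

A representation chooses only one feature per column, so $\fS$ can be small however rich $\cH$ is. Let $\bar\fR_M(\cF)=\sup_{h,x_1,\dots,x_M}\E\sup_f\frac1M\sum_i\xi_if(h(x_i))$.

\begin{lemma}\label{lem:rect}
Suppose $\cZ$ can be partitioned into $N$ cells, on each of which every head varies by at most $\delta$. Then $\fS(T,M)\le\bar\fR_M(\cF)+\sqrt{2\ln N/T}+\delta$.
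\end{lemma}

\section{Main Results}\label{sec:main}
We first describe the procedure and bound its risk along a sequence of tasks. We then select the sequence, and finally characterize what any procedure can achieve. One assumption is in force throughout this section.

\begin{assumption}
All tasks in $\cT$ have the same input marginal $\Px$. For every $y$, the function $\ell(\cdot,y)$ belongs to the set $\cL$ of $1$-Lipschitz functions from $[-1,1]$ to $[0,1]$.
\end{assumption}
Other bounds and Lipschitz constants reduce to these by scaling. The loss need not be convex.

\subsection{Fine-tuning along a sequence of tasks}
The training tasks are not labeled at the target's inputs, so the procedure fills in \emph{pseudo-losses} there. It uses $2nt$ unlabeled inputs. These can be obtained by drawing $3n$ examples per training task and discarding two thirds of the labels.

Stage $j\in\{0,\dots,t\}$ works with the empirical risks $\hat R_1,\dots,\hat R_j$ of the first $j$ tasks and a pool $(x_\omega)_{\omega\in\Omega}$ of $N_j=m+(2t-j)n$ inputs. A system of pseudo-losses $a$ consists of a function $a_{k,\omega}\in\cL$ for each $k\le j$ and $\omega\in\Omega$. We abbreviate $a_{k,\omega}(g_k(x_\omega))$ to $a_{k,\omega}(g)$. Define
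\begin{align}
U_j(a)&=\E\inf_{g\in\cG_t}\frac1m\sum_{i=1}^m\Big[\sum_{k\le j}a_{k,\omega_i}(g)+\sum_{k>j}\xi_{ki}\,g_k(x_{\omega_i})\Big],\label{eq:U}\\
V_j(a)&=\E\inf_{g\in\cG_t}\Big\{\sum_{k\le j}\Big[\hat R_k(g_k)-\frac1n\sum_{i=1}^na_{k,\omega_{ki}}(g)\Big]+\frac2n\sum_{k>j}\sum_{i=1}^n\xi_{ki}\,g_k(x_{\omega_{ki}})\Big\}.\label{eq:V}
\end{align}
The expectations are over the signs and over $m+nt$ indices $\omega_i,\omega_{ki}$ drawn from $\Omega$ without replacement. The term $U_j$ is the value of a multitask fit on $m$ shared inputs, and $V_j$ ties the pseudo-losses to the training data. Their sum is continuous and concave on a compact set.

Given $m$ target examples with labels $y_1,\dots,y_m$ and a query $x$, stage $j<t$ predicts as follows.
\begin{enumerate}
\item Draw $I$ uniformly from $[m]$ and replace the $I$th target input by $x$. Add $N_j-m$ unlabeled inputs and shuffle to form the pool. Let $\omega_1,\dots,\omega_m$ be the positions of the target inputs.
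\item Choose a maximizer $a$ of $U_j+V_j$, as a function of the shuffled pool and the training data only.
\item Draw fresh signs and, with $\succ$ the lexicographic order on $[t]\times[m]$, set
\[
\Psi(g)=\sum_{k\le j}\sum_{i=1}^ma_{k,\omega_i}(g)+\sum_{i<I}\ell(g_{j+1}(x_{\omega_i}),y_i)+\sum_{(k,i)\succ(j+1,I)}\xi_{ki}\,g_k(x_{\omega_i}).
\]
Predict $\frac12\inf_g\{\Psi(g)+g_{j+1}(x)\}-\frac12\inf_g\{\Psi(g)-g_{j+1}(x)\}$.
\end{enumerate}
The last step refits the representation and all heads on the target inputs. It is fine-tuning in this sense.

Let $\rho_j(\tau)$ be the expected risk of stage $j$ on the target $\tau$, conditional on the labeled training data. Put
\[
\Gamma=2\,\fR_{nt}+\fS(t,m).
\]

\begin{theorem}\label{thm:forward}
Let $\tau_1,\dots,\tau_t\in\cT$ be any tasks, each of which may be chosen after seeing the data of its predecessors. Then
\begin{equation}\label{eq:forward}
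\frac1t\sum_{j=1}^t\E\big[\rho_{j-1}(\tau_j)-R^\star_{\tau_j}\big]\le\Gamma.
\end{equation}
\end{theorem}

Each task in \eqref{eq:forward} is evaluated \emph{before} its $n$ training examples are used, from only $m$ examples of its own. Even so, the representation is paid for at the rate $\fR_{nt}$ of ordinary multitask learning. Treating the target as one more task of equal size would give only $\fR_{mt}$.

\subsection{Existence and selection of diverse tasks}
The \emph{fine-tuning procedure} runs a stage drawn uniformly from $\{0,\dots,t-1\}$. Its conditional risk is $\bar\rho(\tau)=\frac1t\sum_{j<t}\rho_j(\tau)$.

\begin{theorem}\label{thm:exist}
For every family $\cT$, every $\hs\in\cH$ and every $\epsilon>\Gamma$, there are $\tau_1,\dots,\tau_t\in\cT$ for which the fine-tuning procedure has worst-case transfer risk at most $\epsilon$.
\end{theorem}

To compare with \citet{TJJ}, let $\cZ\subset\mathbb R^r$. Let $\fG_{nt}(\cH)=\E\sup_h\frac1{nt}\sum_{k,i}\langle\gamma_{ki},h(x_{ki})\rangle$ for standard Gaussian vectors $\gamma_{ki}$, and let $\bar\fG_M(\cF)$ be $\bar\fR_M(\cF)$ with Gaussians in place of signs.

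\begin{corollary}\label{cor:gauss}
Suppose the heads are $L(\cF)$-Lipschitz and $\cZ$ lies in a ball of radius $R$. Then every family contains $t$ tasks with worst-case transfer risk at most
\[
C\left(\log(nt)\big[L(\cF)\fG_{nt}(\cH)+\bar\fG_n(\cF)\big]+\bar\fG_m(\cF)+\sqrt{\frac{r\log(2+L(\cF)Rt)}t}\right).
\]
\end{corollary}

For parametric classes this is \eqref{eq:ours}. It has the form of Theorem~3 of \citet{TJJ}, without the factor $1/\nu$ and without their diversity and realizability assumptions. In their applications with linear heads of unit norm, that factor is at least of order $r$ for any training tasks.

The tasks in Theorem~\ref{thm:exist} depend on the problem instance. In a finite family they can be found from data. Fix any known baselines $\beta_\tau$. In round $j$, estimate $\rho_{j-1}(\tau)$ for each candidate by the average loss over $q$ independent trials. Each trial uses $m+1$ fresh examples of $\tau$ and fresh unlabeled inputs. Let $\tau_j$ maximize the estimate minus $\beta_\tau$.

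\begin{theorem}\label{thm:select}
With the tasks selected in this way,
\[
\E\max_{\tau\in\cT}\{\bar\rho(\tau)-\beta_\tau\}\le\max_{\tau\in\cT}\{R^\star_\tau-\beta_\tau\}+\Gamma+\sqrt{\frac{\ln|\cT|}{2q}}.
\]
\end{theorem}

If $R^\star_\tau$ is known up to a common additive constant, this bounds the expected \emph{maximum} excess risk. For example, in realizable least-squares regression with a common noise variance one takes $\beta_\tau=0$. Screening a candidate uses $tq(m+1)$ labels, a number that need not depend on $\cH$. Only the $t$ selected tasks receive large samples.

The corresponding existence statement for two-stage ERM is false. Let $\ell_0(u,y)=(1-uy)/2$ for $y\in\{\pm1\}$. This is the error probability of a randomized classifier with mean $u$.

\begin{proposition}\label{prop:erm}
For every $r=2s+1\ge3$ there are classes with $r$-dimensional features and $\fS(t,m)\le\sqrt{r/m}+\sqrt{2r/t}$, and a noiseless realizable family, with the following property under $\ell_0$. For any $t<2^s-1$ training tasks, some $h\in\cH$ has zero loss on all of them and excess risk $1/2$ on another task, whichever head is used. In particular, the tasks are not $(\nu,\epsilon)$-diverse for any $\nu>0$ and $\epsilon<1/2$.
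\end{proposition}

\subsection{A characterization of the sample complexity}
\begin{definition}
The \textbf{minimax transfer risk} $\fM(t,n,m)$ is the infimum of all $\epsilon$ for which some procedure has the following property. For every $\Px$, $\cT$ and $\hs$, there are $\tau_1,\dots,\tau_t\in\cT$ for which \eqref{eq:risk} is at most $\epsilon$. Here only labels are counted: the procedure is told $\Px$, and it may divide $nt$ examples among the training tasks as it likes.
\end{definition}

A rectangle is beyond the learner's reach if it is wider than the target sample and has either more rows than there are training tasks or more cells than there are training labels. For $t$ a power of two and $m\le n$, the boundary of this region gives
\[
\fD(t,n,m)=\max\Big\{\fS(t,m),\ \max_{0\le l\le\log_2t}\fS(2^{-l}t,\,2^ln)\Big\}.
\]

\begin{theorem}\label{thm:char}
Let $\cF$ and $\cH$ be arbitrary, $t$ a power of two, $m\le n$, and $\Lambda=1+2\log_2t$. For every integer $\kappa\ge1$,
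\begin{equation}\label{eq:upper}
\fM(t,\Lambda\kappa n,\kappa m)\le C\Lambda\big(\fD(t,n,m)+\kappa^{-1/3}\big).
\end{equation}
For the loss $\ell_0$, also
\begin{equation}\label{eq:lower}
\fM(t,n,m)\ge\tfrac18\,\fD(t,\kappa n,\kappa m)-\sqrt{(2+\ln3t)/\kappa}.
\end{equation}
\end{theorem}

Take $\kappa$ of order $(\Lambda/\epsilon)^3$. Then a budget $(t,n,m)$ permits transfer to every task with accuracy about $\epsilon$ exactly when $\fD(t,n,m)$ is at most about $\epsilon$. The two directions use the same number of tasks. They differ by a factor $O(\Lambda)$ in accuracy and a factor polynomial in $\Lambda/\epsilon$ in sample size, and neither factor involves $\cF$ or $\cH$.

The procedure behind \eqref{eq:upper} spreads its labels unevenly: for each $l$, about $2^{-l}t$ tasks receive about $2^l\kappa n$ labels. Its training phase outputs a finite list of predictors, and its test phase is ERM over that list. Inequality \eqref{eq:lower} follows from two sharper bounds.

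\begin{theorem}\label{thm:lower}
For the loss $\ell_0$, all $\cF,\cH$, and all positive integers $t,n,m,T,M$,
\[
\text{(a)}\ \ \fM(t,n,m)\ge\frac{\fS(t,M)}8-\sqrt{\frac{2m+\ln3t}M},\qquad
\text{(b)}\ \ \fM(t,n,m)\ge\frac{\fS(T,M)}2-\sqrt{\frac{nt+Tm}{2TM}}.
\]
Part (a) holds even if the training tasks are revealed completely.
\end{theorem}

Part (a) shows that the term $\sqrt{r/t}$ in \eqref{eq:ours} is necessary. Let $\cF$ be the $r$ coordinates, let $\cH$ contain all maps from $M$ points to $\{\pm1\}^r$, and let $r$ divide $t$. Assigning $t/r$ rows to each head gives $\fS(t,M)\ge\sqrt{r/(2t)}$ by Khintchine's inequality, for arbitrarily large $M$.

The multitask complexity $\fR_{nt}$, in contrast, is not a lower bound. Let the heads be the coordinates of $\ell_2$, and let $\cH$ contain the maps into $\{0,e_1,e_2,\dots\}$ that take each nonzero value at most $d$ times. For nonatomic $\Px$ we have $\fR_{nt}\ge1/2$ whenever $n\le d$. But $\fS(T,M)\le\min\{d/M,\ 2T^{-1/2}+2M^{-1/2}\}$, the second bound coming from Theorem~\ref{thm:nn} below. Hence $\fD(t,n,m)\le C(t^{-1/2}+m^{-1/2}+(d/nt)^{1/3})$.

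\section{Applications}\label{sec:apps}
\subsection{Neural Network Heads}
Let $\cZ$ lie in the centered ball of radius $R$ in a Hilbert space. Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, such as ReLU or $\tanh$. Define networks of arbitrary width by
\[
\cF_1=\{z\mapsto\langle w,z\rangle:\|w\|\le W_1\},\qquad
\cF_{l+1}=\Big\{\sum_sw_s\,\sigma\circ f_s:\|w\|_1\le W_{l+1},\ f_s\in\cF_l\Big\}.
\]

\begin{theorem}\label{thm:nn}
If the heads are functions in $\cF_K$ clipped to $[-1,1]$, then for every $\cH$,
\[
\fS(t,m)\le2^KR\,W_1\cdots W_K\,\big(t^{-1/2}+m^{-1/2}\big).
\]
\end{theorem}

By Theorem~\ref{thm:exist}, once $n$ is large enough for multitask learning, $O((2^KRW_1\cdots W_K/\epsilon)^2)$ training tasks and as many target examples suffice. This number depends on neither the complexity nor the dimension of the representation. The ReLU heads of \citet{XT} lie in $\cF_2$ with constant norms after a constant feature is appended. They need $O(1/\epsilon^2)$ selected tasks. The exponential lower bound does not apply because it fixes the tasks before the problem instance.

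\subsection{Multitask Regression with Fast Rates}
Now let labels and heads take values in $[0,1]$, and use the squared loss. Let $g_\tau$ be the regression function of $\tau$, and let $\|\cdot\|$ be the norm of $L^2(\Px)$.

\begin{theorem}\label{thm:fast}
Let $\cF$, $\cH$ and $\cZ$ be finite. There is a procedure with the following property. Suppose $\min_f\|g_\tau-f\circ\hs\|^2\le\zeta$ for all $\tau\in\cT$, and let
\[
\epsilon>\frac{12(\ln|\cH|+t\ln|\cF|)}{nt}+\frac{2\ln|\cF|}m+\frac{2\ln|\cZ|}t+10\zeta.
\]
Then there are $t$ training tasks in $\cT$ for which $\E\|\hat c-g_\tau\|^2\le\epsilon$ for every target $\tau\in\cT$.
\end{theorem}

The tolerance $\zeta$ allows bounded Lipschitz parametric classes to be replaced by nets, with $\ln|\cZ|=\tilde O(r)$. In the realizable model, $\tilde O(r/\epsilon)$ tasks then suffice. The procedure needs no unlabeled data.

\section{Conclusion}
When tasks share an input distribution, a small diverse set of training tasks can be constructed for general heads, by training on whichever task currently transfers worst. Rectangle complexities determine how many tasks and labels this takes. Three questions remain open: whether the polynomial slack in Theorem~\ref{thm:char} can be made logarithmic, what the characterization becomes when input distributions differ, and when the guarantees can be attained by efficient algorithms.

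\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\textbf{Notation:} We write $\lambda_\tau(x,u)=\E_\tau[\ell(u,y)\mid x]$, so that $\lambda_\tau(x,\cdot)\in\cL$. We use two standard facts \citep[Chapter~2]{Wain}. A function of $D$ independent signs that changes by at most $2c$ when one sign is flipped is sub-Gaussian about its mean, with variance proxy $Dc^2$. The expected maximum of $N$ centered sub-Gaussian variables with variance proxy $v$, independent or not, is at most $\sqrt{2v\ln N}$.

\section{Proofs in Section~\ref{sec:main}}
\subsection{A prediction lemma}
\begin{lemma}\label{lem:pred}
Let $\psi$ be a bounded function on a set $\cG$, let $u_1,\dots,u_M:\cG\to[-1,1]$, and let $\sigma_1,\dots,\sigma_M$ be $1$-Lipschitz on $[-1,1]$. With all infima over $\cG$, define
\[
\psi_i=\psi+\sum_{s<i}\sigma_s(u_s)+\sum_{s>i}\xi_su_s,\qquad
\hat u_i=\tfrac12\inf(\psi_i+u_i)-\tfrac12\inf(\psi_i-u_i).
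\]
Then $\hat u_i\in[-1,1]$, and
\begin{align}
\E\sum_i\sigma_i(\hat u_i)&\le\inf\Big(\psi+\sum_i\sigma_i(u_i)\Big)-\E\inf\Big(\psi+\sum_i\xi_iu_i\Big),\label{eq:pred}\\
\E\inf\Big(\psi+\sum_i\xi_i\sigma_i(u_i)\Big)&\ge\E\inf\Big(\psi+\sum_i\xi_iu_i\Big).\label{eq:contr}
\end{align}
\end{lemma}
\begin{proof}
Let $A_\pm=\inf(\psi_i\pm u_i)$. These differ by at most $2$, so $|\hat u_i|\le1$. At any point of $\cG$ where $u_i\le\hat u_i$,
\[
\psi_i+\sigma_i(u_i)\ge\psi_i+u_i-\hat u_i+\sigma_i(\hat u_i)\ge A_+-\hat u_i+\sigma_i(\hat u_i)=\tfrac12(A_++A_-)+\sigma_i(\hat u_i).
\]
Where $u_i\ge\hat u_i$, the same bound follows using $A_-+\hat u_i$. Hence
\[
\sigma_i(\hat u_i)\le\inf(\psi_i+\sigma_i(u_i))-\E_{\xi_i}\inf(\psi_i+\xi_iu_i).
\]
After taking expectations the right sides telescope, giving \eqref{eq:pred}.

For \eqref{eq:contr}, apply \eqref{eq:pred} to the functions $\xi_i'\sigma_i$ with new signs $\xi'$, and average over $\xi'$. The left side vanishes because $\hat u_i$ does not depend on $\xi'_i$.
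\end{proof}

\subsection{Transfer along a sequence}
\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Let $D_k$ be the labeled sample of the $k$th task. Define $w_j=\E\max_a\{U_j(a)+V_j(a)\}$, where the expectation is over a pool of $N_j$ independent inputs. Thus $w_j$ is a function of $D_1,\dots,D_j$.

\emph{Boundary values.} At stage $0$ only the sign terms are present. Distinct pool positions hold independent inputs, so $w_0\ge-t\Gamma$. At stage $t$, substitute one fixed $g$ into both infima. Every index is uniform on the pool, so the pseudo-losses cancel. This gives
\begin{equation}\label{eq:final}
w_t\le\inf_{g\in\cG_t}\sum_{k=1}^t\hat R_k(g_k).
\end{equation}

\emph{One step.} We claim that for all $D_1,\dots,D_{j-1}$ and every task $\tau$,
\begin{equation}\label{eq:step}
\rho_{j-1}(\tau)\le\E_{D_j\sim\tau^n}\,w_j-w_{j-1}.
\end{equation}
Draw a pool $\Omega$ of size $N_{j-1}$, and let $a$ be the maximizer chosen at stage $j-1$. Choose distinct positions $\omega'_1,\dots,\omega'_n$ uniformly at random, and label their inputs according to $\tau$ to form $D_j$. The remaining $N_j$ inputs are independent draws from $\Px$ and are independent of $D_j$, so we use them as the pool of stage $j$. Let $a'$ be the restriction of $a$ to this pool, extended by $a'_{j,\omega}=\lambda_\tau(x_\omega,\cdot)$. Then $\E w_j\ge\E U_j(a')+\E V_j(a')$. It remains to show
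\begin{equation}\label{eq:two}
\E U_j(a')\ge\E U_{j-1}(a)+\rho_{j-1}(\tau),\qquad \E V_j(a')\ge\E V_{j-1}(a).
\end{equation}
Condition on the full pool $\Omega$, which fixes $a$. The indices $\omega'_i,\omega_i,\omega_{ki}$ are then jointly a uniform sample without replacement from $\Omega$.

For the first inequality, draw labels $y_i$ from $\tau$ at $x_{\omega_i}$. Apply \eqref{eq:pred} with $u_i(g)=g_j(x_{\omega_i})$, $\sigma_i=\ell(\cdot,y_i)$ and
\[
\psi(g)=\sum_{i=1}^m\Big[\sum_{k<j}a_{k,\omega_i}(g)+\sum_{k>j}\xi_{ki}\,g_k(x_{\omega_i})\Big].
\]
Divide by $m$ and take expectations. The subtracted term becomes $U_{j-1}(a)$. Moving the expectation over labels inside the other infimum can only increase it, and this produces the conditional expectation of $U_j(a')$. In the actual procedure, shuffling makes the target positions uniform and independent of the pool. With a query from $\tau$ in position $I$, the prediction of stage $j-1$ is exactly $\hat u_I$. So the left side averages to $\rho_{j-1}(\tau)$.

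For the second inequality, let $\psi$ now collect the terms of \eqref{eq:V} with $k\ne j$. Let $\ell'_i(g)$ be the loss of $g_j$ on the $i$th example of $D_j$. Let $\ell_i(g)$ be its loss at $x_{\omega_{ji}}$ with a fresh label from $\tau$. Then
\begin{align*}
\E V_j(a')&\ge\E\inf_g\Big\{\psi+\frac1n\sum_i(\ell'_i-\ell_i)\Big\}
=\E\inf_g\Big\{\psi+\frac1n\sum_i\xi_{ji}(\ell'_i-\ell_i)\Big\}\\
&\ge\E\inf_g\Big\{\psi+\frac2n\sum_i\xi_{ji}\ell_i\Big\}
\ge\E\inf_g\Big\{\psi+\frac2n\sum_i\xi_{ji}\,g_j(x_{\omega_{ji}})\Big\}=\E V_{j-1}(a).
\end{align*}
The first step is Jensen's inequality. The second holds because exchanging $\omega_i'$ with $\omega_{ji}$, along with their labels, preserves the joint law and leaves $\psi$ unchanged. The third splits the infimum into two halves with the same law. The fourth is \eqref{eq:contr}, applied to $n\psi/2$. This proves \eqref{eq:two}, and hence \eqref{eq:step}.

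\emph{Summation.} Since \eqref{eq:step} holds for every history, it applies to adaptively chosen tasks. Thus $\sum_j\E\rho_{j-1}(\tau_j)\le\E w_t+t\Gamma$. In \eqref{eq:final} take $g_k=f_k\circ\hs$, where $f_k$ depends only on $\tau_k$ and has risk within $\delta$ of $R^\star_{\tau_k}$. Then $\E\hat R_k(g_k)\le\E R^\star_{\tau_k}+\delta$. Let $\delta\to0$.
\end{proof}

\subsection{Selecting the tasks}
\begin{lemma}\label{lem:greedy}
Consider any procedure with stages $0,\dots,t-1$ in which the expected risk of stage $j$ depends on the training tasks only through $\tau_1,\dots,\tau_j$. Suppose \eqref{eq:forward} holds, with some benchmarks $R^\star_\tau$ and right side $\Gamma'$, for every fixed sequence in $\cT$. Then for each $\delta>0$ there is a sequence for which a uniformly random stage has worst-case transfer risk at most $\Gamma'+\delta$.
\end{lemma}
\begin{proof}
Given $\tau_1,\dots,\tau_{j-1}$, let $e_j(\tau)=\E\rho_{j-1}(\tau)-R^\star_\tau$. Choose $\tau_j$ with $e_j(\tau_j)\ge\sup_\tau e_j(\tau)-\delta$. This sequence is deterministic. For every target $\tau$ we have $\frac1t\sum_je_j(\tau)\le\frac1t\sum_je_j(\tau_j)+\delta\le\Gamma'+\delta$.
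\end{proof}

Theorem~\ref{thm:exist} follows from Theorem~\ref{thm:forward} and Lemma~\ref{lem:greedy}.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Condition on the history before round $j$. The estimates $\hat\rho(\tau)$ are unbiased and have variance proxy $1/(4q)$. Therefore
\[
\max_\tau\{\rho_{j-1}(\tau)-\beta_\tau\}\le\E[\hat\rho(\tau_j)-\beta_{\tau_j}]\le\E[\rho_{j-1}(\tau_j)-\beta_{\tau_j}]+\sqrt{\ln|\cT|/(2q)}.
\]
Take expectations, average over $j$, and apply Theorem~\ref{thm:forward}. The maximum of an average is at most the average of the maxima.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Fix $x_1,\dots,x_M$. Group the representations according to the cells containing $h(x_1),\dots,h(x_M)$, and keep one from each group. At most $N^M$ remain, and the supremum decreases by at most $\delta$. For each remaining $h$, the variable $\frac1{TM}\sum_k\sup_f\sum_i\xi_{ki}f(h(x_i))$ has mean at most $\bar\fR_M(\cF)$ and variance proxy $1/(TM)$. The maximum therefore adds at most $\sqrt{2M\ln N/(TM)}$.
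\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. The chain rule of \citet[Theorem~7]{TJJ} bounds the Gaussian version of $\fR_{nt}$ by
\[
C(nt)^{-2}+C\log(nt)\big[L(\cF)\fG_{nt}(\cH)+\bar\fG_n(\cF)\big].
\]
For $\fS(t,m)$, apply Lemma~\ref{lem:rect} with $\delta=t^{-1/2}$ and $N\le(1+4L(\cF)R\sqrt t)^r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
Let inputs be pairs $(v,x')$ with $v$ uniform on $\{0,1\}^s$. Let $\Phi$ be any nonempty class of $\pm1$-valued functions of $x'$. For $a,b\in\{0,1\}^s$ and $\phi\in\Phi$, set
\[
h_{a,\phi}(v,x')=(v,a,\phi(x')),\qquad f_b(v,a,z)=z\,(-1)^{b\cdot v}\,\mathbf 1\{a\ne b\}.
\]
There are $2^s$ heads and $2^r$ features, so Lemma~\ref{lem:rect} gives the bound on $\fS$. Take $\hs=h_{0,\phi}$ and the tasks $y=f_b(\hs(x))$ for $b\ne0$. Some $a\ne0$ is not the index of a training task. Then $h_{a,\phi}$ reproduces all training tasks exactly. By orthogonality of characters, every $f_b\circ h_{a,\phi}$ is uncorrelated with the label of task $a$, so its risk on that task is $1/2$.
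\end{proof}

\subsection{Chaining over tasks}
A \emph{table} is a function $b(x,u)$ with $b(x,\cdot)\in\cL$ for all $x$. For a table or a difference of tables, write $\langle b,c\rangle=\E_x\,b(x,c(x))$. In particular $\langle\lambda_\tau,c\rangle=R_\tau(c)$. For a distribution $\mu$ over finite lists $\cC$ of predictors, put
\[
\phi_\mu(b)=\E_{\cC\sim\mu}\min_{c\in\cC}\langle b,c\rangle,\qquad \|b\|_\mu=\E_{\cC\sim\mu}\max_{c\in\cC}|\langle b,c\rangle|.
\]
Then $\|\cdot\|_\mu$ is a seminorm, $\phi_\mu(0)=0$, and $|\phi_\mu(b)-\phi_\mu(b')|\le\|b-b'\|_\mu$.

\begin{lemma}\label{lem:list}
Given $\Px$, $T$, $M$ and $\delta\in(0,1]$, there is a rule that maps tables $b_1,\dots,b_{j-1}$ to a distribution $\mu_j$ over lists of size at most $e^{CM/\delta}$, such that for all tables $b_1,\dots,b_T$ and all $g\in\cG_T$,
\[
\frac1T\sum_{j=1}^T\big[\phi_{\mu_j}(b_j)-\langle b_j,g_j\rangle\big]\le\fS(T,M)+2\delta.
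\]
The same holds for differences of tables, with the right side doubled.
\end{lemma}
\begin{proof}
The set $\cL$ has a uniform $\delta$-net $\cL_\delta\subset\cL$ with $2\le|\cL_\delta|\le e^{C/\delta}$ \citep[Chapter~5]{Wain}. Round each $b_j(x,\cdot)$ to the net. This changes each summand by at most $2\delta$.

To sample from $\mu_j$, draw $x_1,\dots,x_M$ from $\Px$ and draw signs. Consider Lemma~\ref{lem:pred} with $u_i(g)=g_j(x_i)$ and
\[
\psi(g)=\sum_{i=1}^M\Big[\sum_{k<j}b_k(x_i,g_k(x_i))+\sum_{k>j}\xi_{ki}\,g_k(x_i)\Big].
\]
For $i\in[M]$ and $\sigma\in\cL_\delta^{i-1}$, let $c_{i,\sigma}(x)$ be the value of $\hat u_i$ when $x_i$ is replaced by $x$ everywhere. The list consists of these functions, of which there are at most $|\cL_\delta|^M$.

Take $\sigma_s=b_j(x_s,\cdot)$ for $s<i$. The function $c_{i,\sigma}$ does not depend on $x_i$, so $\phi_{\mu_j}(b_j)\le\E\langle b_j,c_{i,\sigma}\rangle=\E\,b_j(x_i,\hat u_i)$. Averaging over $i$ and using \eqref{eq:pred} gives $\phi_{\mu_j}(b_j)\le v_j-v_{j-1}$, where
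\[
v_j=\E\inf_{g\in\cG_T}\frac1M\sum_i\Big[\sum_{k\le j}b_k(x_i,g_k(x_i))+\sum_{k>j}\xi_{ki}\,g_k(x_i)\Big].
\]
Now sum over $j$, using $v_0\ge-T\fS(T,M)$ and $v_T\le\sum_k\langle b_k,g_k\rangle$. For a difference $b$ of two tables, apply the rule to the table $(1+b)/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $p=\log_2t$ and $\delta=\kappa^{-1/3}$. Fix a sequence of tasks and write $\lambda_j=\lambda_{\tau_j}$.

\emph{Levels.} We run one copy of Lemma~\ref{lem:list}, in its version for differences, at each level $l=-1,0,\dots,p$. Level $l\ge0$ cuts $[t]$ into consecutive blocks of length $2^l$ and uses $(T,M)=(2^{-l}t,2^ln)$. Level $-1$ has blocks of length one and uses $(T,M)=(t,m)$. Each block is one round for its level and has an independent, uniformly random representative task. Let $\mu_{l,j}$ be the distribution that level $l$ uses in the block containing $j$. Write $\phi_{l,j}$ and $\|\cdot\|_{l,j}$ for the associated quantities.

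\emph{Updates.} For $0\le l\le p$, let $\hat R_{l,j}$ be the empirical risk on the first $2^l\kappa n$ examples of task $j$. Let $a_{l,j}$ be a table that minimizes, to within $\delta$,
\begin{equation}\label{eq:mindist}
a\mapsto\sum_{l'\in\{l-1,l\}}\E_{\cC\sim\mu_{l',j}}\max_{c\in\cC}\big|\langle a,c\rangle-\hat R_{l,j}(c)\big|.
\end{equation}
Set $a_{-1,j}=0$, $a_{p+1,j}=\lambda_j$ and $b_{l,j}=a_{l+1,j}-a_{l,j}$, so that $\sum_lb_{l,j}=\lambda_j$. When a block of level $l$ ends, that level receives $b_{l,j}$ for the block's representative $j$. Level $p$ has a single round, so the procedure never needs $\lambda_j$.

The analysis refers to all the tables $a_{l,j}$, but the procedure computes only those needed for updates. Level $-1$ uses $\kappa nt$ labels. Each level $0\le l<p$ uses at most $2^{-l}t\cdot2^{l+1}\kappa n$. The total is at most $\Lambda\kappa nt$.

\emph{Estimation.} The distributions in \eqref{eq:mindist} are independent of the sample of task $j$, and their lists have size at most $e^{C2^ln/\delta}$. At $a=\lambda_j$, the expectation of \eqref{eq:mindist} is therefore at most $C(\kappa\delta)^{-1/2}=C\delta$. By the triangle inequality, $\E\|a_{l,j}-\lambda_j\|_{l',j}\le C\delta$ for $l'\in\{l-1,l\}$. It follows that
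\begin{equation}\label{eq:small}
\E\,\phi_{-1,j}(b_{-1,j})\ge\E\,\phi_{-1,j}(\lambda_j)-C\delta,\qquad \E\,\phi_{l,j}(b_{l,j})\ge-C\delta\quad(0\le l\le p).
\end{equation}

\emph{Regret.} Fix $g\in\cG_t$ and let $Z_{l,j}=\phi_{l,j}(b_{l,j})-\langle b_{l,j},g_j\rangle$. By Lemma~\ref{lem:list}, the average of $Z_{l,j}$ over the representatives of level $l$ is always at most $2\fD+4\delta$, where $\fD=\fD(t,n,m)$. The variable $Z_{l,j}$ depends only on the samples and on the representatives of blocks that ended before $j$. It is thus independent of the representative of its own block. Hence
\[
\frac1t\sum_{j=1}^t\E Z_{l,j}\le2\fD+4\delta.
\]
Summing over the $p+2$ levels and using \eqref{eq:small} gives
\[
\frac1t\sum_{j=1}^t\big[\E\,\phi_{-1,j}(\lambda_j)-R_{\tau_j}(g_j)\big]\le C\Lambda(\fD+\delta).
\]

\emph{Test phase.} Stage $j-1$ draws a list from $\mu_{-1,j}$ and runs ERM over it on $\kappa m$ target examples. The list has size at most $e^{Cm/\delta}$, so the expected risk on a target $\tau$ is at most $\E\,\phi_{-1,j}(\lambda_\tau)+C\delta$. This stage uses only the first $j-1$ tasks. Taking the infimum over $g=(f_j\circ\hs)_j$ and applying Lemma~\ref{lem:greedy} completes the proof.
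\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $x_1,\dots,x_M$ and draw a sign matrix $\xi$ with $M$ columns. Row $k$ defines the task that picks $i\in[M]$ uniformly and returns $(x_i,\xi_{ki})$. Let $\cT$ consist of these tasks. Their common marginal does not depend on $\xi$. A predictor $c$ has risk $(1-\gamma_k(c))/2$ on task $k$, where $\gamma_k(c)=\frac1M\sum_i\xi_{ki}c(x_i)$.

For a set $S$ of rows, let $G(S)=\sup_g\sum_{k\in S}\gamma_k(g_k)$. Let $g^\star$ attain this supremum for the set of all rows, up to an error that we may send to zero. Let $\hs$ be its representation. Let $\hat c_k$ be the procedure's output for target $k$, using one common training phase for all targets. Its excess risk is at least $(\gamma_k(g^\star_k)-\gamma_k(\hat c_k))/2$. The training sequence may be any function of $\xi$. In the bounds on $\hat c_k$ below, we condition on the procedure's coins and on the streams of sampled column indices, all of which are independent of $\xi$.

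(b) Use $T$ rows. The outputs $\hat c_1,\dots,\hat c_T$ are determined by at most $nt+Tm$ observed labels, so they range over at most $2^{nt+Tm}$ fixed tuples. For a fixed tuple, $\frac1T\sum_k\gamma_k(c_k)$ is centered with variance proxy $1/(TM)$. Hence
\[
\E\frac1T\sum_k\gamma_k(\hat c_k)\le\sqrt{2(nt+Tm)/(TM)}.
\]
The supremum of $\E G([T])/T$ over the points $x_i$ is $\fS(T,M)$. The worst task is at least as bad as the average task, which gives (b).

(a) Use $3t$ rows, and let $s=\E G([t])/t$. By a fixed rule, extend the training sequence to a set $S$ of exactly $t$ rows, and reveal these rows. We average over the other $2t$ rows.

First consider the benchmark. Group the rows into triples and use the same head within each triple. Given the majority of three signs, their sum has conditional mean $3/2$ times that majority. Jensen's inequality therefore gives $\E G([3t])\ge\frac32ts$. For each of the at most $2^{3t}$ fixed sets of $t$ rows, $G$ has mean $ts$ and variance proxy $t/M$. So $\E G(S)\le ts+t\sqrt{6\ln2/M}$, however $S$ is chosen. Consequently
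\[
\E\frac1{2t}\sum_{k\notin S}\gamma_k(g_k^\star)\ge\frac{\E G([3t])-\E G(S)}{2t}\ge\frac s4-\sqrt{\frac2M}.
\]

Next consider the procedure. Fix a training sequence and a hypothetical value for the $2tm$ target labels of the unrevealed rows. There are at most $(3t)^t2^{2tm}$ such choices. For each, the outputs $c_k$ depend only on the revealed rows, so $\frac1{2t}\sum_{k\notin S}\gamma_k(c_k)$ is centered with variance proxy $1/(2tM)$. The actual value is at most the maximum over all choices. Hence
\[
\E\frac1{2t}\sum_{k\notin S}\gamma_k(\hat c_k)\le\sqrt{\frac{2m+\ln3t}M}.
\]
Subtracting, halving, and taking the supremum over the points $x_i$ gives (a).
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Apply (a) with $M=\kappa m$. Apply (b) with $(T,M)=(2^{-l}t,2^l\kappa n)$, where the subtracted term is at most $\kappa^{-1/2}$ because $Tm\le nt$.
\end{proof}

\section{Proofs in Section~\ref{sec:apps}}
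\subsection{Neural Network Heads}
\begin{proof}[Proof of Theorem~\ref{thm:nn}]
We remove one layer at a time, as in \citet{BM}. Fix the inputs, write $z_i=h(x_i)$, and let
\[
S_l=\E\sup_h\sum_{k=1}^t\sup_{f\in\cF_l}\sum_{i=1}^m\xi_{ki}f(z_i).
\]
By the contraction principle, clipping does not increase $S_K$.

For each row, the supremum over $\cF_{l+1}$ equals $W_{l+1}\sup_{f\in\cF_l}|\sum_i\xi_{ki}\sigma(f(z_i))|$. Since $0\in\cF_l$ and $\sigma(0)=0$, the supremum of the absolute value is at most the sum of the two one-sided suprema. Sign symmetry and contraction over all $tm$ coordinates then give $S_{l+1}\le2W_{l+1}S_l$.

In the first layer,
\[
\sum_{k,i}\xi_{ki}\langle w_k,z_i\rangle\le\|\xi\|_{\rm op}\Big(\sum_k\|w_k\|^2\Big)^{1/2}\Big(\sum_i\|z_i\|^2\Big)^{1/2}\le\|\xi\|_{\rm op}W_1R\sqrt{tm}.
\]
A standard Gaussian $t\times m$ matrix has expected operator norm at most $\sqrt t+\sqrt m$ \citep[Chapter~6]{Wain}. Hence $\E\|\xi\|_{\rm op}\le2(\sqrt t+\sqrt m)$. Dividing $S_K$ by $tm$ gives the result.
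\end{proof}

\subsection{Fast Rates}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
The squared loss on $[0,1]$ is $\frac12$-exp-concave. So the exponentially weighted average with learning rate $\frac12$ and any prior $\pi$ over experts $e$ satisfies \citep[Section~3.3]{CL}
\begin{equation}\label{eq:ew}
\sum_i(\hat y_i-y_i)^2\le-2\ln\E_{e\sim\pi}\exp\Big(-\frac12\sum_i(e_i-y_i)^2\Big).
\end{equation}
Fix a sequence of tasks. Write $g_j=g_{\tau_j}$, and choose $f_j^\star$ with $\|g_j-f_j^\star\circ\hs\|^2\le\zeta$.

\emph{Training phase.} Run this forecaster through the $nt$ examples in order, with the uniform prior on $\cH\times\cF^t$. Let $\hat g_j$ be the average of the $n$ prediction functions used during task $j$. It depends only on the first $j$ samples. Taking expectations in \eqref{eq:ew} and using convexity gives
\[
\Delta:=\frac1t\sum_j\E\|\hat g_j-g_j\|^2\le\zeta+\frac{2(\ln|\cH|+t\ln|\cF|)}{nt}.
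\]

\emph{Test phase.} Let $X=(x_1,\dots,x_m)$ be the target inputs. Apply functions to tuples coordinatewise, and let $|\cdot|$ be the Euclidean norm. For $Z\in\cZ^m$ define
\[
q_j(Z)=|\cZ|^{-m}\prod_{k\le j}\frac1{|\cF|}\sum_{f\in\cF}e^{-|f(Z)-\hat g_k(X)|^2},\qquad Q_j=\sum_Zq_j(Z).
\]
Stage $j$ runs the forecaster over the experts $e=f(Z)$, where $Z\sim q_j/Q_j$ and $f$ is uniform. As before, the query replaces a uniformly chosen input, and the forecast at that position is returned.

Apply stage $j-1$ to the target $\tau_j$, and condition on $X$ and the training data. Subtract $\sum_i(g_j(x_i)-y_i)^2$ from both sides of \eqref{eq:ew} and take expectations over the labels. The right side is concave in the experts' losses, so Jensen's inequality gives
\[
\E\sum_i(\hat y_i-g_j(x_i))^2\le-2\ln\E_e\exp\big(-\tfrac12|e-g_j(X)|^2\big)\le2\ln\frac{Q_{j-1}}{Q_j}+2|\hat g_j(X)-g_j(X)|^2.
\]
The last step uses $\frac12|e-g_j(X)|^2\le|e-\hat g_j(X)|^2+|\hat g_j(X)-g_j(X)|^2$.

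All tasks have the same marginal, so we may use the same $X$ for every $j$. The logarithms then telescope, with $Q_0=1$. Keeping only the term $Z=\hs(X)$, $f_k=f_k^\star$ gives
\[
-\ln Q_t\le m\ln|\cZ|+t\ln|\cF|+\sum_k|f_k^\star(\hs(X))-\hat g_k(X)|^2.
\]
Take expectations and divide by $mt$. The average excess risk over the regression functions is at most
\[
\frac{2\ln|\cZ|}t+\frac{2\ln|\cF|}m+2(2\zeta+2\Delta)+2\Delta.
\]
Substituting the bound on $\Delta$ and applying Lemma~\ref{lem:greedy}, with benchmarks $R_\tau(g_\tau)$, completes the proof.
\end{proof}

\end{document}
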